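# A Short Proof of the Characterizations of 1-Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eiter, Ibaraki and Makino proved that six classes of Boolean functions coincide: 1-decision lists, linear read-once functions, disguised double Horn functions, nested differences of terms, read-once threshold functions, and read-once 2-monotonic functions. We derive this theorem from the definitions alone, by one cycle of six inclusions. The central step is that if a nonzero conjunction of two functions on disjoint variables is 2-monotonic, then one of the two is a term. This turns a read-once formula into a nested difference, one connective at a time. No regular functions, prime implicants, Horn normal forms or forbidden subfunctions are needed.

**Keywords**: Decision lists, read-once functions, Horn functions, 2-monotonic functions, nested differences

## 1 Introduction

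A 1-decision list, introduced by Rivest [11], tests literals in a fixed order and returns the bit attached to the first one that holds. The main structural result of Eiter, Ibaraki and Makino [5, Theorem 3.1] describes the resulting functions in five further ways, in terms of read-once formulas, Horn functions, nested differences, threshold functions and 2-monotonicity. That theorem is the subject of this paper. The algorithmic results of [5] are not considered.

The proof in [5] has three substantial parts.

- For Horn functions, it imports a disjunctive normal form from [4] (see also [8]) and rewrites it as a read-once formula.
- For nested differences, it specializes a more general correspondence with decision lists over arbitrary classes of tests.
- For 2-monotonic functions, it uses the theory of regular functions [10] to make the function positive and order its variables. It then takes a finest disjoint decomposition and compares prime implicants of the parts. This also requires that regularity survive assignments and dualization.

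A second route to the last part is due to Lozin, Razgon, Zamaraev, Zamaraeva and Zolotykh [9, Theorem 7]. From a read-once function that is not linear read-once, they pass to a restriction whose value cannot be forced by one variable. They then obtain a restriction $xy\vee zu$ or $(x\vee y)(z\vee u)$, up to negation of variables. Neither function is 2-monotonic.

The present proof differs from these in two respects.

- We convert 2-monotonic read-once functions into *nested differences*, rather than linear formulas. Nested differences are closed under negation and under conjunction with a term. It is therefore enough to show that one side of a conjunction is a term (Lemma 3.5). This holds for arbitrary factors on disjoint variables, and follows by flipping two components in two true vectors. Thus no ordering of variables, finest decomposition or special restriction has to be found.
- We arrange the six classes in a cycle, so that each is compared with the next in one direction only. In particular, the Horn normal form gives way to the observation that two disjoint sets closed under conjunction have different least elements.

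Several ingredients are known. Exchanging two components between two true vectors is the *swap* of the theory of simple games [12], and [5] uses a related exchange along the regular order. The closest precedent for Lemma 3.5 is the work of Hameed and Slinko on compositions of games. For positive functions, our exchange is essentially the one in the first half of their proof of [6, Lemma 2]. Removing a variable that is constant on the true or the false vectors is the greedy step of [11, 5], and the structure of double Horn functions is due to [4]. That 1-decision lists are threshold is shown in [2, 1], and that threshold functions are 2-monotonic is classical [10]. Our contribution is the shorter route through these ideas, and every step of it is proved below.

Section 2 fixes notation. Section 3 gives the proof and two consequences of the method, and Section 4 concludes.

## 2 Preliminaries

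A *Boolean function* (Bf) is a map $f:\{0,1\}^n\to\{0,1\}$, where $n\ge 0$. Its sets of true and false vectors are $T(f)$ and $F(f)$, and its complement is $\overline f$. We write $f\le g$ for $T(f)\subseteq T(g)$. Components of vectors carry the indices of their variables. We write $u\wedge v$ for the componentwise conjunction, and $u^{(i)}$ for $u$ with component $i$ flipped. The function $f$ *depends on* $x_i$ if $f(u)\ne f(u^{(i)})$ for some $u$.

Formulas are built from variables and the constants $\top,\bot$ with $\wedge,\vee,\neg$. A *literal* is $x_i$ (positive) or $\overline x_i$ (negative). A *term* is a conjunction of literals on distinct variables, the empty term being $\top$. A function defined by a term is also called a term.

A *1-decision list* is a sequence $(t_1,b_1),\dots,(t_d,b_d)$, where $b_i\in\{0,1\}$, each $t_i$ is a literal or $\top$, and $t_d=\top$. Its value at $v$ is $b_{r(v)}$, where $r(v)$ is the least $i$ with $t_i(v)=1$. The functions so defined form the class $\mathcal C_{1\text{-}DL}$.

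An *assignment* $A$ gives values to some variables, whose number is its *size*. The assignment $\overline A$ gives the same variables the opposite values. Fixing variables of $f$ according to $A$ leaves a function $f_A$ of the remaining ones. A *renaming* replaces some variables by their negations, and $\mathcal C^R$ is the closure of a class $\mathcal C$ under renamings.

## 3 Characterizations of 1-Decision Lists

### 3.1 Main result

We keep the class names of [5] and define each class where it is first used.

**Theorem 3.1** ([5])
$$\mathcal C_{1\text{-}DL}=\mathcal C_{LR\text{-}1}=\mathcal C^R_{DH}=\mathcal C_{ND}=\mathcal C_{TH}\cap\mathcal C_{R\text{-}1}=\mathcal C_{2M}\cap\mathcal C_{R\text{-}1}.$$

**Proof**. Propositions 3.2, 3.3, 3.4 and 3.6 below give the cycle
$$\mathcal C_{ND}\subseteq\mathcal C_{1\text{-}DL}\subseteq\mathcal C^R_{DH}\subseteq\mathcal C_{LR\text{-}1}\subseteq\mathcal C_{TH}\cap\mathcal C_{R\text{-}1}\subseteq\mathcal C_{2M}\cap\mathcal C_{R\text{-}1}\subseteq\mathcal C_{ND}.\qquad\square$$

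**Read-once functions.** A formula is *read-once* if no variable occurs in it twice. It is *linear read-once* if it is a constant, a literal, or one of $\ell\wedge\varphi$ and $\ell\vee\varphi$. Here $\varphi\notin\{\top,\bot\}$ is linear read-once and $\ell$ is a literal whose variable does not occur in $\varphi$. The corresponding classes of functions are $\mathcal C_{R\text{-}1}$ and $\mathcal C_{LR\text{-}1}$. By definition, $\mathcal C_{LR\text{-}1}$ is contained in $\mathcal C_{R\text{-}1}$ and is closed under renamings.

**Horn functions.** A Bf $f$ is *double Horn* [4] if both $T(f)$ and $F(f)$ are closed under $\wedge$. These functions form $\mathcal C_{DH}$, and the members of $\mathcal C_{DH}^R$ are called *disguised double Horn*.

**Proposition 3.2** $\mathcal C_{1\text{-}DL}\subseteq\mathcal C^R_{DH}\subseteq\mathcal C_{LR\text{-}1}$.

**Proof**. In a shortest list for a given function, $t_1,\dots,t_{d-1}$ are literals on distinct variables. Indeed, a test that is $\top$ or repeats a variable has the same outcome on all vectors that reach it. If it always fails, it can be deleted. If it always succeeds, the list can end there, with the test replaced by $\top$.

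After a renaming, we may therefore assume that all the literals are negative. Each test then holds at $u\wedge v$ exactly if it holds at $u$ or at $v$, so
$$r(u\wedge v)=\min\{r(u),r(v)\}.$$
Hence, if the list has the same value at $u$ and $v$, it has that value at $u\wedge v$. This proves the first inclusion.

For the second, it suffices to treat $f\in\mathcal C_{DH}$. We use induction on the number of variables, and may assume that $f$ is not constant. The conjunction of all true vectors is true, and the conjunction of all false vectors is false. These two vectors thus differ, so one of them has a 1 in some component $i$. Then $x_i=1$ throughout $T(f)$ or throughout $F(f)$. Accordingly,
$$f=x_i\wedge g\quad\text{or}\quad f=\overline x_i\vee g,\qquad\text{where } g=f_{(x_i\leftarrow1)}.$$
The vectors with $x_i=1$ are closed under $\wedge$, so $g$ is double Horn, and by induction linear read-once. If $g$ is constant, then $f$ is a literal. Otherwise the display gives a linear read-once formula for $f$. $\square$

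**Nested differences of concepts.** Write $t\setminus g$ for $t\wedge\overline g$. The class $\mathcal C_{ND}$ consists of the functions $t_1\setminus(t_2\setminus(\cdots\setminus t_k))$, where $k\geq1$ and all $t_i$ are terms (cf. [7]). It contains $\bot=\top\setminus\top$. It is closed under complementation and under conjunction with a term $t$, since
$$\overline g=\top\setminus g,\qquad t\wedge g=t\setminus(\top\setminus g).\tag{3.1}$$

**Proposition 3.3** $\mathcal C_{ND}\subseteq\mathcal C_{1\text{-}DL}$.

**Proof**. For a term $t=\ell_1\cdots\ell_m$, take the sequence $(\overline\ell_1,0),\dots,(\overline\ell_m,0)$. Followed by $(\top,1)$, it represents $t$. Followed by a list for $g$ with all output bits flipped, it represents $t\setminus g$. The claim follows by induction on $k$. $\square$

**Threshold and 2-monotonic functions.** A Bf $f$ is *threshold* if some real affine function $p$ *represents* it, meaning that $f(v)=1$ exactly if $p(v)\ge0$. It is *2-monotonic* if $f_A\le f_{\overline A}$ or $f_{\overline A}\le f_A$ for every assignment $A$ of size at most 2. The two classes are $\mathcal C_{TH}$ and $\mathcal C_{2M}$. Complementation reverses these inequalities and fixing further variables preserves them, so $\mathcal C_{2M}$ is closed under both operations.

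**Proposition 3.4** $\mathcal C_{LR\text{-}1}\subseteq\mathcal C_{TH}\subseteq\mathcal C_{2M}$.

**Proof**. Read a literal $\ell$ as the affine function $x_i$ or $1-x_i$. Then $\top$, $\bot$ and $\ell$ are represented by $0$, $-1$ and $\ell-1$. If $p$ represents $\varphi$ and $M>\max_{v\in\{0,1\}^n}|p(v)|$, then $p+M\ell$ represents $\ell\vee\varphi$, and $p-M(1-\ell)$ represents $\ell\wedge\varphi$. Induction gives the first inclusion.

If $p$ represents $f$, then substituting $A$ and $\overline A$ into $p$ gives two affine functions that differ by a constant. They represent $f_A$ and $f_{\overline A}$, which are therefore comparable. $\square$

The remaining inclusion rests on the following lemma. Its factors need not be positive or read-once.

**Lemma 3.5** *Let $g$ and $h$ be Bfs on disjoint sets of variables. If $f=g\wedge h$ is 2-monotonic and $f\neq\bot$, then $g$ or $h$ is a term.*

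**Proof**. Suppose that neither is a term. Since $f\ne\bot$, both have true vectors. Some variable $x_i$ on which $g$ depends takes both values on $T(g)$. Otherwise, exactly one setting of the variables on which $g$ depends would make $g$ true, and $g$ would be a term. Since $g$ depends on $x_i$, we can choose $u$, and then $u'$, such that
$$u,u'\in T(g),\qquad g(u^{(i)})=0,\qquad u'_i\ne u_i.$$
In the same way, choose a variable $x_j$ of $h$ and vectors
$$v,v'\in T(h),\qquad h(v^{(j)})=0,\qquad v'_j\ne v_j.$$

Let $A=(x_i\leftarrow u_i,\ x_j\leftarrow v'_j)$. The true vector $(u,v')$ of $f$ agrees with $A$, and flipping its components $i$ and $j$ makes $g$ false. Thus $f_A\not\le f_{\overline A}$. The true vector $(u',v)$ agrees with $\overline A$, and flipping the same components makes $h$ false. Thus $f_{\overline A}\not\le f_A$. This contradicts 2-monotonicity. $\square$

**Proposition 3.6** $\mathcal C_{2M}\cap\mathcal C_{R\text{-}1}\subseteq\mathcal C_{ND}$.

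**Proof**. Let $f\in\mathcal C_{2M}\cap\mathcal C_{R\text{-}1}$. By De Morgan's law, $f$ has a read-once formula whose only connectives are $\neg$ and $\wedge$. We use induction on this formula. Constant functions and variables are in $\mathcal C_{ND}$, so two cases remain.

Case 1: $f=\neg g$. Then $g$ is 2-monotonic, so $g\in\mathcal C_{ND}$ by induction. By (3.1), $f\in\mathcal C_{ND}$.

Case 2: $f=g\wedge h\neq\bot$, where the variables of $f$ are partitioned between $g$ and $h$. By Lemma 3.5, we may assume that $g$ is a term. Fixing the variables of $g$ to a true vector turns $f$ into $h$. Hence $h$ is 2-monotonic, and $h\in\mathcal C_{ND}$ by induction. By (3.1), $f\in\mathcal C_{ND}$. $\square$

This completes the proof of Theorem 3.1.

### 3.2 Possible generalizations

The last induction handles one connective at a time, so it extends to a larger basis.

**Corollary 3.7** *A 2-monotonic function with a read-once formula over arbitrary binary connectives is in $\mathcal C_{1\text{-}DL}$.*

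**Proof**. Every binary connective can be written with constants, $\neg$, $\wedge$ and exclusive or ($\oplus$), using each argument at most once. So we need only add the case $f=g\oplus h$ to the proof of Proposition 3.6.

Suppose that neither $g$ nor $h$ is constant. Choose $u$ and $i$ with $g(u)=1$ and $g(u^{(i)})=0$. Flipping component $i$ of $(u,v)$ lowers $f$ if $h(v)=0$, and raises $f$ if $h(v)=1$. This contradicts 2-monotonicity for $A=(x_i\leftarrow u_i)$. Hence one of the two, say $g$, is constant, and $f$ is $h$ or $\overline h$. Then $h$ is 2-monotonic, and induction and (3.1) give $f\in\mathcal C_{ND}$. $\square$

A Bf $f$ is a *Chow function* if no other Bf on the same variables has the same number of true vectors and the same sum of true vectors in $\mathbb Z^n$. Chow [3] proved that every threshold function has this property. We recover a result of [9] without forbidden subfunctions.

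**Corollary 3.8** ([9]) *The read-once Chow functions are exactly the members of $\mathcal C_{1\text{-}DL}$.*

**Proof**. By Chow's theorem and Theorem 3.1, it suffices to check the known fact that Chow functions are 2-monotonic. Suppose that $f_A$ and $f_{\overline A}$ are incomparable. Then there are vectors $a,b$ on the remaining variables such that $(A,a)$ and $(\overline A,b)$ are true, while $(\overline A,a)$ and $(A,b)$ are false. Replacing the first pair by the second in $T(f)$ preserves both the number and the sum of the true vectors. Thus $f$ is not a Chow function. $\square$

## 4 Conclusion

The characterizations of [5] reduce to two observations and some direct translations. A nonconstant double Horn function has a variable equal to 1 on all its true vectors or on all its false vectors. A nonzero 2-monotonic conjunction on disjoint variables has a term as one of its factors. The first observation builds a linear read-once formula, and the second builds a nested difference.

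The question raised in [5], of finding comparable descriptions of $k$-decision lists for $k>1$, is not addressed by this argument.
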